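# How Short Can Expert Demonstrations of an LQG Controller Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Al Makdah, Krishnan, Katewa, and Pasqualetti showed that the Linear Quadratic Gaussian (LQG) controller of a plant with $n$ states, $m$ inputs, and $p$ outputs is a static relation among $n+1$ consecutive samples, and that one expert trajectory of length $n+nm+np$ determines it. We ask how short the trajectories can be when arbitrarily many independent, steady-state demonstrations are available. Assume $np\ge 2(m+p)^2$, and let $\theta=n(m+2p)/(m+p)^2$. With length at most $\theta$, every learner fails on almost every LQG problem. With length $\lceil\theta\rceil+3$, the law of the data leaves only finitely many controllers, for almost every problem. If also $p\le m+1$, one more sample makes the controller unique and learnable. For one input, one output, and $n\ge8$, the generic threshold for finite ambiguity is exactly $(3n+2)/4$. Thus the controller can be learned from demonstrations that are too short to contain a single instance of its feedback law.

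## I. Introduction

The behavioral form of the LQG controller in [1] turns imitation into linear algebra. Each window of $n+1$ expert samples gives linear equations in a static gain, and $n+nm+np$ consecutive samples give enough windows [1, Sec. III-A]. Expert data, however, may come as many short records. A record can be so short that it satisfies no linear equation at all. It is then unclear whether the gain can be learned from any number of records.

In this paper, we find the shortest usable record for generic LQG problems. The answer depends on the stochastic structure of the closed loop, and it can lie well below the lag of the controller.

**Related work.** Guo et al. [2] reduce the single-trajectory bound of [1] to $n(p+2)-1$. Camlibel, van Waarde, and Rapisarda [3] find the shortest single experiment that identifies a deterministic system, and [4] extends the fundamental lemma to several trajectories. These results use exact relations among the samples. For a generic LQG controller, such relations appear only in records longer than $n/m$ (Lemma 3.2).

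Expert data also form a stationary process with a rank-deficient spectrum. Such processes have been identified through their deterministic relation [5] and through singular autoregressions [6], which generically need about $n/m$ lags. Partial realization [7], [8] ignores the rank deficiency and generically uses about $2n/(m+p)$ lags. When $m=p$, all these routes give about $n/m$, whereas our threshold is about $3n/(4m)$. Lower bounds for LQG learning such as [9] concern statistical error rather than record length.

We borrow three ideas. Jacobian tests for identifiability are classical [10]. Singular Toeplitz covariances of undamped systems underlie Pisarenko's method [11]. The passage from local to global identifiability by one more derivative is known for differential models [12].

**Contributions.** We make three contributions, the first two under the assumption $np\ge2(m+p)^2$.

1. We prove that, with records of length at most $\theta$, any learner recovers the controller or attains the optimal cost only on a null set of problems.
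2. We prove that this bound is sharp for almost every problem. Length $\lceil\theta\rceil+3$ leaves finitely many controllers, and length $\lceil\theta\rceil+4$ leaves one when $p\le m+1$.
3. We show that short records carry an unavoidable statistical error, and that some exceptional single-input, single-output problems need the full window of [1].

**Notation.** The delay operator is $q$, and $V^*(q)=V(1/q)^{\mathsf T}$. A matrix is stable if its spectral radius is below one. Differentials are written $\mathrm d$, and first-order variations $\delta$. "Null" and "almost every" refer to Lebesgue measure.

## II. Problem setup and main results

As in [1], the plant is
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+v(t),$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $y\in\mathbb R^p$. The noises are independent, white, and Gaussian, with covariances $Q_w$ and $R_v$. The cost $\mathcal J$ is the long-run average of $\mathbb E[x^{\mathsf T}Q_xx+u^{\mathsf T}R_uu]$.

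An *instance* is a tuple $\mathcal P=(A,B,C,Q_w,R_v,Q_x,R_u)$ with $(A,B)$ stabilizable, $(A,C)$ detectable, and the last four matrices positive definite. The set $\mathcal I$ of instances differs from the class in [1] by a null set.

Let $P$ and $X$ be the stabilizing solutions of the control and filter Riccati equations. Set
$$K=(R_u+B^{\mathsf T}PB)^{-1}B^{\mathsf T}PA,\quad F=A-BK,\quad \Sigma=CXC^{\mathsf T}+R_v,\quad L=XC^{\mathsf T}\Sigma^{-1}.$$
In steady state, the expert's loop is
$$\hat x(t)=F\hat x(t-1)+Le(t),\quad u(t)=-K\hat x(t),\quad y(t)=CF\hat x(t-1)+e(t),\tag{1}$$
where $e$ is white with covariance $\Sigma$. The controller has transfer function
$$G(q)=-K\big(I-q(I-LC)F\big)^{-1}L .$$
The behavioral gain of [1] is a possibly non-unique representation of $G$. We therefore take as the target the list $g$ of the first $2n$ Taylor coefficients of $G$, which determines $G$.

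Let $d=m+p$ and $s(t)=[y(t)^{\mathsf T},u(t)^{\mathsf T}]^{\mathsf T}$. A *demonstration of length $T$* is a sample of $s(1),\dots,s(T)$ from (1). Its law is determined by
$$\pi_T=(\Gamma_0,\dots,\Gamma_{T-1}),\qquad \Gamma_t=\mathbb E[s(t)s(0)^{\mathsf T}],$$
which has $M(T)=d^2T-d(d-1)/2$ free entries.

A *learner* knows $n,m,p$ and maps $k$ independent demonstrations to an estimate $\hat g_k$, by a Borel and possibly randomized rule. It *learns* $\mathcal P$ if $\hat g_k\to g(\mathcal P)$ in probability as $k\to\infty$. Define
$$\theta=\frac{n(d+p)}{d^2},\qquad T_0=\begin{cases}\lceil(3n+2)/4\rceil&\text{if }m=p=1,\\ \lceil\theta\rceil+1&\text{if }d>2\text{ and }d\text{ divides }n,\\ \lceil\theta\rceil+3&\text{otherwise.}\end{cases}$$

**Theorem 2.1 (Shortest demonstrations).** Assume $np\ge2d^2$.

(i) Let $M(T)<n(d+p)+p$, which holds whenever $T\le\theta$. Then almost every instance lies on a curve of instances with the same demonstration law and pairwise different controllers. Every learner learns only a null set of instances.

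(ii) Let $T\ge T_0$. Then, for almost every instance, only finitely many controllers belong to instances with the same demonstration law.

(iii) Let $T\ge T_0+1$ and $p\le m+1$. Then, for almost every instance, the demonstration law determines the controller. There is one learner that achieves $\|\hat g_k-g\|=O_{\mathbb P}(k^{-1/2})$ at almost every instance. $\square$

The proof occupies Appendices A–E. Parts (i) and (ii) are exactly complementary when $m=p=1$, and also when $d^2$ divides $n$. The threshold is below both lengths discussed in Section I, since
$$\theta=\frac nm\Big(1-\frac{p^2}{d^2}\Big)=\frac{2n}{d}\Big(1-\frac m{2d}\Big).$$

Counting parameters suggests the value of $\theta$, but proves neither direction. For (i), the ambiguity could affect only the plant and the noise. For (ii), the covariances could satisfy hidden relations. We exclude both possibilities by studying the closed loop near an undamped system, where the problem reduces to a moving average. Part (iii) uses a vector field that links each covariance lag to the next.

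**Example 1 (Two problem sizes).** Let $n=100$ and $m=p=1$. The method of [1] uses one trajectory of length $300$ and windows of length $101$. For almost every instance, demonstrations of length $75$ leave a continuum of controllers, those of length $76$ leave finitely many, and those of length $77$ leave one.

For $n=256$ and $m=p=4$, these three lengths are $48$, $49$, and $50$. Generically, an exact linear relation first appears at length $65$. $\square$

## III. Implications for learning from expert demonstrations

We now relate the lower bound to the control cost, and describe what is lost by using short demonstrations. The two lemmas are proved in Appendix F.

### A. Cost of the learned controller

A learner might hope to control well without recovering $G$. Below the threshold, this is also impossible.

**Lemma 3.1 (No vanishing excess cost).** Under the assumptions of Theorem 2.1(i), consider any Borel rule that outputs a causal, linear, time-invariant controller, such as a behavioral gain with any window. Its cost converges in probability to the optimal cost only on a null set of instances. $\square$

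### B. The price of short demonstrations

The recovery in [1] is exact after finitely many samples. Short demonstrations do not allow this.

**Lemma 3.2 (Statistical error).** Let $mT\le n$. For almost every instance $\mathcal P$, a demonstration has a nonsingular covariance. Moreover, there are $c>0$ and instances $\mathcal P_k\to\mathcal P$ with the following property. For every learner and all large $k$, the error exceeds $ck^{-1/2}$ with probability at least $c$, either at $\mathcal P$ or at $\mathcal P_k$. $\square$

Thus the rate in Theorem 2.1(iii) is optimal for $T_0<T\le n/m$, in the local minimax sense.

### C. Exceptional instances

The words "almost every" cannot be removed from Theorem 2.1(iii).

**Example 2 (The full window can be necessary).** Let $m=p=1$ and $a\in\{1,-1\}$. Take identity weights and noise covariances, and the plant
$$x_i(t+1)=x_{i+1}(t)+w_i(t)\quad(i<n),\qquad x_n(t+1)=a\big(x_1(t)+u(t)\big)+w_n(t),$$
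with $y=x_1+v$. Both Riccati solutions are diagonal and independent of $a$. Hence $K=[\kappa,0,\dots,0]$ and $L=[\ell,0,\dots,0]^{\mathsf T}$, where $\kappa,\ell\in(0,1)$ do not depend on $a$. With $f=a(1-\kappa)$, the loop (1) reads
$$\hat x_1(t)=f\hat x_1(t-n)+\ell e(t),\qquad u=-\kappa\hat x_1,\qquad y=\hat x_1+(1-\ell)e .$$
Any $n$ consecutive samples are independent, and their law depends on $f$ only through $f^2$. The two instances therefore give identical demonstrations of length $n$. Their controllers $G=-\kappa\ell/(1-(1-\ell)fq^n)$ differ, so the window of $n+1$ samples cannot be shortened for all instances. $\square$

## IV. Conclusion and future work

For $np\ge2(m+p)^2$, we located the generic demonstration length at which the LQG controller becomes determined up to finitely many candidates. It is $n(m+2p)/(m+p)^2$ up to an absolute constant, and one more sample gives uniqueness when $p\le m+1$.

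Uniqueness for $p>m+1$ remains open, as does the exact additive constant in general. Our learner projects onto a semialgebraic set, and we make no claim about its running time or the constant in its error. An efficient learner for lengths between $\theta$ and $n/m$ would be of interest.

## References

[1] A. A. Al Makdah, V. Krishnan, V. Katewa, and F. Pasqualetti, "Behavioral feedback for optimal LQG control," *IEEE Conf. on Decision and Control*, 2022. arXiv:2204.00702.

[2] T. Guo, A. A. Al Makdah, V. Krishnan, and F. Pasqualetti, "Imitation and transfer learning for LQG control," arXiv:2303.09002, 2023.

[3] M. K. Camlibel, H. J. van Waarde, and P. Rapisarda, "The shortest experiment for linear system identification," arXiv:2407.12509, 2024.

[4] H. J. van Waarde, C. De Persis, M. K. Camlibel, and P. Tesi, "Willems' fundamental lemma for state-space systems and its extension to multiple datasets," *IEEE Control Systems Letters*, 2020.

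[5] W. Cao, G. Picci, and A. Lindquist, "Identification of low rank vector processes," arXiv:2111.10899, 2021.

[6] M. Deistler, B. D. O. Anderson, A. Filler, C. Zinner, and W. Chen, "Generalized linear dynamic factor models: An approach via singular autoregressions," *European J. of Control*, 2010.

[7] A. J. Tether, "Construction of minimal linear state-variable models from finite input-output data," *IEEE Trans. on Automatic Control*, 1970.

[8] C. I. Byrnes and A. Lindquist, "On the partial stochastic realization problem," *IEEE Trans. on Automatic Control*, 1997.

[9] B. D. Lee, A. Tsiamis, N. Matni, M. Morari, and J. Lygeros, "The fragility of learning LQG controllers," arXiv:2604.24442, 2026.

[10] T. J. Rothenberg, "Identification in parametric models," *Econometrica*, 1971.

[11] V. F. Pisarenko, "The retrieval of harmonics from a covariance function," *Geophysical J. of the Royal Astronomical Society*, 1973.

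[12] H. Hong, A. Ovchinnikov, G. Pogudin, and C. Yap, "Global identifiability of differential models," *Comm. on Pure and Applied Mathematics*, 2020.

[13] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[14] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

## Appendix

### A. Closed-loop models and genericity

We use the following standard facts; see [13] for the semialgebraic ones.

- **(F1)** An analytic function on a connected manifold is identically zero or has a null zero set. Hence an analytic map has maximal rank almost everywhere. If it is a submersion somewhere, preimages of null sets are null.
- **(F2)** Semialgebraic sets are closed under projection, and semialgebraic surjections have semialgebraic sections. The domain of a semialgebraic map splits into finitely many semialgebraic analytic manifolds on which the map is analytic. The set $\overline S\setminus S$ has smaller dimension than a nonempty semialgebraic set $S$. The points with infinite fibers form a set of smaller dimension than the domain.
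- **(F3)** An analytic semialgebraic map of maximal rank $r$, on a connected open set, has an image of dimension $r$. Preimages of semialgebraic sets of dimension below $r$ are null.

A *model* is a tuple $\eta=(F,E,H_u,H_y,D)$ with $F\in\mathbb R^{n\times n}$ stable. It generates
$$\xi(t)=F\xi(t-1)+E\varepsilon(t),\quad u(t)=H_u\xi(t),\quad y(t)=H_y\xi(t-1)+D\varepsilon(t),$$
where $\varepsilon$ is standard white noise in $\mathbb R^p$. Let $\mathcal M$ be the connected open set of models. The transfer function $W$ from $\varepsilon$ to $s$ has blocks
$$W_y=D+qH_y(I-qF)^{-1}E,\qquad W_u=H_u(I-qF)^{-1}E.$$
The spectrum is $\Phi=WW^*=\sum_t\Gamma_tq^t$. The sequence $(\Gamma_t)_{t\ge1}$ has a realization of order $n$, so $\pi_{2n+1}$ determines $\Phi$.

If $D$ is invertible, we set $G=W_uW_y^{-1}=\Phi_{uy}\Phi_{yy}^{-1}$. Its coefficients are $H_u(F-ED^{-1}H_y)^tED^{-1}$. Their variations obey a recurrence of order $2n$, so $\delta g=0$ implies $\delta G=0$.

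The maps $\pi_T$ and $g$ are invariant under state similarity, and under $\eta\mapsto\eta O:=(F,EO,H_u,H_y,DO)$ for orthogonal $O$. These actions are free when $(F,E)$ is controllable and $D$ is invertible. Subtracting $n^2+p(p-1)/2$ from $\dim\mathcal M$ and using semicontinuity gives, everywhere on $\mathcal M$ and for all $T$,
$$\operatorname{rank}\mathrm d\pi_T\le N:=n(d+p)+p(p+1)/2.\tag{2}$$

Let $\mathcal Z$ be the connected open set of tuples $\zeta=(F,K,C,X,\Sigma)$ with $F$ stable, $X$ symmetric, and $\Sigma\succ0$. The loop (1) is the model
$$\eta(\zeta)=(F,\;XC^{\mathsf T}\Sigma^{-1/2},\;-K,\;CF,\;\Sigma^{1/2}).$$
All these maps, and the map $\mathcal P\mapsto\zeta$, are analytic and semialgebraic.

**Lemma A.1 (Richness of LQG experts).** (a) The map $\mathcal P\mapsto\zeta$ is a submersion almost everywhere. (b) If $F$ is invertible and $C$ has rank $p$, then the differential of $(\zeta,O)\mapsto\eta(\zeta)O$ has an image of codimension at most $p(p-1)/2$.

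*Proof.* (a) The set $\mathcal I$ is connected, because $A$ can be scaled to zero inside it. For $\zeta$ near $(I/2,0,0,I,I)$, define
$$B=(KF^{-1})^{\mathsf T},\quad A=(I+BB^{\mathsf T})F,\quad R_u=I,\quad Q_x=I-F^{\mathsf T}F-K^{\mathsf T}K,$$
$$R_v=\Sigma-CXC^{\mathsf T},\qquad Q_w=X-A(X-XC^{\mathsf T}\Sigma^{-1}CX)A^{\mathsf T}.$$
This is an instance with stabilizing Riccati solutions $P=I$ and $X$, and it maps to $\zeta$. The image thus contains an open set. Sard's theorem and (F1) give the claim.

(b) Use $(F,H_u,H_yF^{-1},D,ED^{\mathsf T})$ as local coordinates on $\mathcal M$. The map becomes $(F,-K,C,\Sigma^{1/2}O,XC^{\mathsf T})$. The first four components vary freely. With these fixed, $\delta X\,C^{\mathsf T}$ ranges over all $Y$ for which $CY$ is symmetric. $\blacksquare$

In particular, a property of almost every $\zeta$ holds for almost every instance.

### B. Reduction to a moving average

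Fix positive integers $\nu_1,\dots,\nu_d$ with sum $n$, and let $T>\max_i\nu_i$. Let $\mathcal V$ be the space of $d\times p$ polynomial matrices whose $i$th row has degree at most $\nu_i$ for $i\le p$, and less than $\nu_i$ for $i>p$. Its dimension is $np+p^2$. The rows of $V\in\mathcal V$ can be written uniquely as
$$V_i=\sum_{j<\nu_i}E_{ij}q^j+(1-q^{\nu_i})J_i,\qquad J_i=0\ \text{ for }i>p.\tag{3}$$
Call $V$ *admissible* if there is a scalar $\gamma$ with $J_i=\gamma E_{i0}$ for all $i\le p$. Write $V_y$ for the first $p$ rows and $V_u$ for the rest. Consider two linear conditions on $\delta V\in\mathcal V$:

- **(C1)** For all $i,j$, the coefficient of $q^t$ in $(\delta V\,V^*+V\delta V^*)_{ij}$ vanishes whenever $\nu_i-T<t<T-\nu_j$.
- **(C2)** $\delta(V_uV_y^{-1})=0$.

**Lemma A.2 (Undamped limit).** Let $V$ be admissible. If the solutions of (C1) have dimension at most $p(p-1)/2$, then $\mathrm d\pi_T$ has rank $N$ at $\eta(\zeta)$ for almost every $\zeta$. If $V_y(0)$ is invertible and the common solutions of (C1) and (C2) have dimension at most $p(p-1)/2$, then $\mathrm d(\pi_T,g)$ has rank at least $N$ at $\eta(\zeta)$ for almost every $\zeta$.

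*Proof. Step 1: a family that includes undamped systems.* Let $\mathcal S$ be the manifold of tuples $(F,E,H,J)$ with $FF^{\mathsf T}+EE^{\mathsf T}=I$, $H\in\mathbb R^{d\times n}$, and $J\in\mathbb R^{p\times p}$. Let $C$ and $H_u$ be the first $p$ and last $m$ rows of $H$. The process
$$\xi(t)=F\xi(t-1)+E\varepsilon(t),\qquad s(t)=H\xi(t)+\begin{bmatrix}J\\0\end{bmatrix}\varepsilon(t),\qquad \xi(0)\sim\mathcal N(0,I),$$
is stationary for $t\ge1$, and its covariances are polynomial on $\mathcal S$.

If $(F,E)$ is controllable, then $F$ is stable, and the process is the model $(F,E,H_u,CF,D)$ with $D=CE+J$. If also $J=\gamma CE$ and $D$ is invertible, this model is $\eta(\zeta)O$ for an orthogonal $O$ and
$$\zeta=\big(F,\,-H_u,\,C,\,(1+\gamma)EE^{\mathsf T},\,DD^{\mathsf T}\big).$$
Controllability and invertibility hold on a dense subset of the connected manifold of tuples $(F,E,H,\gamma)$. By semicontinuity and (F1), it therefore suffices to find one point with $J=\gamma CE$ at which the map in question has rank at least $N$ on $\mathcal S$.

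*Step 2: rescaling.* For orthogonal $U$ and small $\rho>0$, consider the point
$$\big((I-\rho EE^{\mathsf T})^{1/2}U,\;\sqrt\rho\,E,\;H,\;\sqrt\rho\,J\big)\in\mathcal S .$$
Its covariances are analytic in $\rho$:
$$\pi_T=\pi^0(U,H)+\rho\,\pi^1(U,H,E,J)+O(\rho^2).$$
Divide the $(E,J)$ columns of the Jacobian by $\rho$. As $\rho\to0$, the Jacobian tends to $[\,\mathrm d\pi^0,\ \mathrm d_{E,J}\pi^1]$.

When $CE+J$ is invertible, $g$ is also analytic in $\rho$, because $\sqrt\rho$ cancels in $G$. Multiplying its rows by $\rho$ appends the limiting block row $[\,0,\ \mathrm d_{E,J}g]$. It suffices to show that the limit has rank at least $N$.

We evaluate at $U_0=\operatorname{diag}(U_1,\dots,U_d)$, where $U_i$ is a cyclic shift of size $\nu_i$, and at the matrix $H_0$ whose row $h_i$ selects the first coordinate of block $i$. Then $h_iU_0^{\nu_i}=h_i$, and the rows $h_iU_0^j$ with $0\le j<\nu_i$ form a basis. Setting $E_{ij}=h_iU_0^jE$ in (3) identifies the pairs $(E,J)$ with $\mathcal V$. Admissibility means $J=\gamma CE$.

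*Step 3: the undamped part has rank at least $nd$.* At $\rho=0$, a demonstration has covariance $\mathcal O\mathcal O^{\mathsf T}$, where $\mathcal O$ stacks $H,HU,\dots,HU^{T-1}$. At $(U_0,H_0)$, its first $T-1$ blocks already have full column rank.

If $\delta(\mathcal O\mathcal O^{\mathsf T})=0$, then $\delta\mathcal O=\mathcal O\Omega$ with $\Omega$ skew-symmetric. Comparing consecutive blocks gives $\delta H=H_0\Omega$ and $\delta U=U_0\Omega-\Omega U_0$. The kernel thus has dimension at most that of the orthogonal group, and $\operatorname{rank}\mathrm d\pi^0\ge nd$.

*Step 4: filtering out the undamped part.* Let $\tilde s_i(t)=s_i(t)-s_i(t-\nu_i)$ for $\nu_i<t\le T$. The covariance of these variables is a linear function $\Lambda\pi_T$.

At $\rho=0$, we have $\tilde s=R(U,H)\xi(0)$ for a matrix $R$ with $R(U_0,H_0)=0$. Hence $\Lambda\pi^0=RR^{\mathsf T}$ has zero differential at $(U_0,H_0)$.

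At $(U_0,H_0)$ and small $\rho$, we have, in $L^2$,
$$\tilde s_i(t)=\sqrt\rho\,V_i(q)\varepsilon(t)+O(\rho).$$
So $\Lambda\pi^1$ lists the coefficients of $VV^*$ at the lags in (C1). By hypothesis, $\Lambda\,\mathrm d_{E,J}\pi^1$ has rank at least $np+p(p+1)/2$. The image of $\mathrm d\pi^0$ lies in $\ker\Lambda$, so the two ranks add, giving at least $N$. Together with (2), this proves the first claim.

For the second claim, $W/\sqrt\rho$ tends to $\operatorname{diag}(1-q^{\nu_i})^{-1}V$ as a power series. Hence $\mathrm d_{E,J}g=0$ implies (C2). Repeat the same count with $\Lambda$ applied to $\pi_T$ and the identity applied to $g$. $\blacksquare$

### C. Explicit moving averages

Assume $np\ge2d^2$. Let $\nu=\lfloor n/d\rfloor\ge2$ and $\bar\nu=\lceil n/d\rceil$. Choose $\nu_1\le\dots\le\nu_d$ in $\{\nu,\bar\nu\}$ with sum $n$. Note that $\bar\nu+1<n/d+2\le\theta<T_0$.

**Lemma A.3 (Generic ranks).** For almost every $\zeta$, at $\eta(\zeta)$: (a) $\mathrm d\pi_{T_0}$ has rank $N$; (b) $\mathrm d(\pi_T,g)$ has rank at least $N$ for every $T>\bar\nu$.

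*Proof of (a) for $d>2$.* For $i\ge1$, let $a_i=\lfloor(i-1)\nu/d\rfloor$. Then
$$a_{i+d}=a_i+\nu,\qquad a_{i+p}-a_i\le\lceil p\nu/d\rceil .$$
Let $c_i\in\mathbb R^p$ have entries $c_{il}=\binom{i-1}{l-1}$, and set $V_{il}=c_{il}\,q^{a_i-a_l}$. Since $c_{il}=0$ for $l>i$, this is a polynomial matrix of degree less than $\nu$. It is admissible with $\gamma=0$.

Put $\tau=\lceil p\nu/d\rceil+\bar\nu-\nu$. Then
$$\bar\nu+1+\tau\le\lceil\theta\rceil+1+2(\bar\nu-\nu)=T_0,$$
so (C1) covers all lags $|t|\le\tau$. Impose the $p(p-1)/2$ further conditions $\delta V_{il}(0)=0$ for $i<l\le p$. We show that $\delta V=0$.

For $x\in\mathbb Z$, let $\Delta_i(x)\in\mathbb R^p$ have as its $l$th entry the coefficient of $q^{x-a_l}$ in $\delta V_{il}$. This entry vanishes unless $a_l\le x\le a_l+\bar\nu$. Entry $(i,j)$ of (C1), at lag $x-a_j$, reads
$$c_j^{\mathsf T}\Delta_i(x)+c_i^{\mathsf T}\Delta_j(a_i+a_j-x)=0,\qquad 0\le x-a_j\le\tau.\tag{4}$$

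Suppose $\delta V\ne0$. Among the pairs with $\Delta_i(x)\ne0$, choose the one that minimizes $(x+a_i,\,i)$ lexicographically. Call $j\in\{1,\dots,d\}$ *early* if $a_j<x$, or if $a_j=x$ and $j\le i$. The early indices form an interval $\{1,\dots,r\}$ with $r\ge1$.

For early $j$, the pair $(j,\,a_i+a_j-x)$ either precedes $(i,x)$ or equals it. In both cases, (4) gives
$$c_j^{\mathsf T}\Delta_i(x)=0\qquad\text{for all }j\le r\text{ with }x-a_j\le\tau.\tag{5}$$

Every index $l$ in the support of $\Delta_i(x)$ is early. Indeed, $a_l\le x$, and equality forces $l\le i$ by the further conditions. The support thus lies in $\{\sigma,\dots,r'\}$, where $\sigma$ is its smallest element and $r'=\min(r,p)$.

Let $j_0=r-r'+\sigma$. We claim that $x-a_{j_0}\le\tau$.

- If $r<d$, then $x\le a_{r+1}$ and $r+1\le j_0+p$.
- If $r=d$, then $j_0+p=\sigma+d$, so $x\le a_\sigma+\bar\nu=a_{j_0+p}+\bar\nu-\nu$.

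The claim follows in both cases, so (5) holds for $j_0\le j\le r$.

The square matrix $(c_{jl})$ with $j_0\le j\le r$ and $\sigma\le l\le r'$ is nonsingular. To see this, note that $j_0\ge\sigma$ and
$$\binom{j-1}{l-1}\binom{l-1}{\sigma-1}=\binom{j-1}{\sigma-1}\binom{j-\sigma}{l-\sigma}.$$
Up to nonzero row and column factors, the matrix evaluates polynomials of degrees $0,\dots,r'-\sigma$ at $r'-\sigma+1$ distinct points. Hence $\Delta_i(x)=0$, a contradiction. Lemma A.2 applies.

*Proof of (a) for $m=p=1$.* Here $\nu_1=\nu$ and $\nu_2=\bar\nu$. Let $b=T_0-\bar\nu$ and $b'=T_0-\nu\ge b$. The definition of $T_0$ gives $1\le b\le\nu\le2b-1$.

Take $V=[q^\nu,\ q^{\nu-b}]^{\mathsf T}$, which is admissible with $\gamma=-1$. Let $\alpha(x)$ and $\beta(x)$ be the coefficients of $q^{\nu-x}$ in $\delta V_1$ and $\delta V_2$. They are supported on $[0,\nu]$ and $[b-b'+1,\nu]$, respectively. Condition (C1) reads
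$$\begin{aligned}\alpha(t)+\alpha(-t)&=0,&&0\le t<b',\\ \alpha(b-t)+\beta(t)&=0,&&-b'<t<b,\\ \beta(b+t)+\beta(b-t)&=0,&&0\le t<b.\end{aligned}$$
The first line gives $\alpha(x)=0$ for $x<b'$. The second then gives $\beta(x)=0$ for $x<b$, and hence $\alpha(x)=0$ for $x<b+b'$. The third gives $\beta(x)=0$ for $x<2b$. Since $\nu<2b$, we get $\delta V=0$, and Lemma A.2 applies.

*Proof of (b).* For $i\le p$, let $v_i=2+b_iq-q^{\nu_i}$. Choose the numbers $b_i>0$ successively so that the $v_i$ are pairwise coprime; each step excludes finitely many values. Let $V_y=\operatorname{diag}(v_i)$, and let every entry of $V_u$ be one. Then $V$ is admissible with $\gamma=1$, and $V_y(0)=2I$.

Condition (C2) gives $\delta V=VY$ with $Y=V_y^{-1}\delta V_y$. Row $i$ of $Y$ is bounded at infinity and has poles only at zeros of $v_i$. The sum of the rows of $Y$ is a row of $\delta V_u$, hence a polynomial. By coprimeness, $Y$ has no poles, so it is constant.

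Condition (C1) at lag zero, for $i,j\le p$, now gives $(Y+Y^{\mathsf T})_{ij}\langle v_i,v_j\rangle=0$. The inner products of the coefficient vectors are at least $4$. Thus $Y$ is skew-symmetric, and Lemma A.2 applies. $\blacksquare$

### D. Proof of Theorem 2.1(i) and (ii)

*Part (i).* A longer demonstration can be truncated, and $\bar\nu+1\le\theta$. We may therefore assume $T>\bar\nu$. By Lemmas A.1 and A.3(b), at almost every instance the map $(\pi_T,g)$ on $\mathcal I$ has rank at least
$$N-p(p-1)/2=n(d+p)+p>M(T)\ge\operatorname{rank}\mathrm d\pi_T .$$
Near almost every instance, $\pi_T$ also has constant rank $r$. Hence there are local coordinates in which $\pi_T$ depends only on the first $r$ coordinates, and coordinate $r+1$ is an entry of $g$. The lines in that coordinate direction are the required curves.

The law of a learner's output is constant along each line, so the learner learns at most one point of it. The set of learned instances is Borel. Fubini's theorem, applied in countably many such charts, shows that it is null.

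*Part (ii).* It suffices to treat $T=T_0$, which is less than $2n+1$. By (2) and Lemma A.3(a), $\ker\mathrm d\pi_{T_0}=\ker\mathrm d\pi_{2n+1}$ at the model of almost every instance. The two maps thus have the same maximal rank $r$ on $\mathcal I$, and both images have dimension $r$.

By (F2), the truncation $\pi_{2n+1}(\mathcal I)\to\pi_{T_0}(\mathcal I)$ has finite fibers outside a set of dimension below $r$. By (F3), almost every instance avoids that set. Finally, $\pi_{2n+1}$ determines $G$. $\blacksquare$

### E. Proof of Theorem 2.1(iii)

*Step 1: a vector field that raises the lag.* Define the vector field $\chi$ on $\mathcal M$ by
$$\delta F=F^2-I,\quad \delta E=FE,\quad \delta H_u=0,\quad \delta H_y=H_yF,\quad \delta D=H_yE .$$
It generates Möbius changes of the variable $q$. For $\Psi=(I-qF)^{-1}E$, with a prime denoting $\partial/\partial q$,
$$\delta\Psi=(I-qF)^{-2}(F-qI)E=(1-q^2)\Psi'-q\Psi .$$
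Hence $\delta W=(1-q^2)W'-q\Pi W$, where $\Pi=\operatorname{diag}(0_p,I_m)$. It follows that $\delta\Phi=(1-q^2)\Phi'-q\Pi\Phi-q^{-1}\Phi\Pi$, that is,
$$\mathrm d\Gamma_t(\chi)=\Gamma_{t+1}\big((t+1)I-\Pi\big)-\big((t-1)I+\Pi\big)\Gamma_{t-1}.\tag{6}$$

*Step 2: almost every model is determined.* Let $\mathcal B$ be the semialgebraic set of $\eta\in\mathcal M$ for which some $\tilde\eta\in\mathcal M$ has the same $\pi_{T_0+1}$ but a different spectrum. Suppose $\mathcal B$ is not null. By (F1), (F2), and Lemma A.3(a), there is an open subset of $\mathcal B$ on which $\mathrm d\pi_{T_0}$ has rank $N$ and $\tilde\eta=\varphi(\eta)$ can be chosen analytically.

Since $\pi_{T_0}\circ\varphi=\pi_{T_0}$, the rank is also $N$ at $\tilde\eta$. By (2), the kernels of $\mathrm d\pi_S$ at $\tilde\eta$ coincide for all $S\ge T_0$.

Assume that $\pi_S\circ\varphi=\pi_S$ on the open set, for some $S\ge T_0+1$. Consider the tangent vector
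$$\omega=\chi(\tilde\eta)-\mathrm d\varphi\big(\chi(\eta)\big)$$
at $\tilde\eta$. By (6), $\mathrm d\pi_{S-1}(\chi)$ is a linear function of $\pi_S$, so $\mathrm d\pi_{S-1}(\omega)=0$. Because the kernels coincide, $\mathrm d\pi_S(\omega)=0$.

Thus $\mathrm d\Gamma_{S-1}(\chi)$ has the same value at $\eta$ and $\tilde\eta$. Since $SI-\Pi$ is invertible, (6) gives $\Gamma_S(\tilde\eta)=\Gamma_S(\eta)$. By induction all lags agree, a contradiction. So $\mathcal B$ is null.

*Step 3: transfer to LQG experts.* For $p\ge2$, the models $\eta(\zeta)O$ themselves form a null set, so a further argument is needed. For $Z\in\mathbb R^{p\times m}$, replacing $y$ by $y+Zu$ acts on models by
$$H_y\mapsto H_y+ZH_uF,\qquad D\mapsto D+ZH_uE .$$
This acts invertibly on each $\Gamma_t$, so it preserves $\mathcal B$. Let $\eta(\zeta,O,Z)$ be the image of $\eta(\zeta)O$, for $O\in SO(p)$. We show that this map is a submersion at $O=I$, $Z=0$, and
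$$\zeta=\big(I/2,\ [I_m\ 0],\ [I_p\ 0],\ I,\ 2I\big).$$

On nearby models, put $C=H_yF^{-1}$ and $J=D-CE$, and let $\psi$ be the skew-symmetric part of $JD^{\mathsf T}$. On $\eta(\zeta)O$, we have $JD^{\mathsf T}=\Sigma-CXC^{\mathsf T}$, so $\psi=0$.

A variation $\delta Z$ leaves $J$ fixed and changes $\psi$ by the skew-symmetric part of $J(H_uE)^{\mathsf T}\delta Z^{\mathsf T}$. At our point, $J(H_uE)^{\mathsf T}$ has rank $\min(m,p)\ge p-1$. A skew-symmetric matrix orthogonal to all these changes annihilates $J(H_uE)^{\mathsf T}$. It then has rank at most one, so it is zero.

The variations $\delta Z$ therefore cover all $p(p-1)/2$ directions of $\psi$. By Lemma A.1(b), the variations of $(\zeta,O)$ cover $\ker\mathrm d\psi$. The map is a submersion.

By (F1), the preimage of $\mathcal B$ is null. That preimage is
$$\{\zeta:\eta(\zeta)\in\mathcal B\}\times SO(p)\times\mathbb R^{p\times m}.$$
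Hence $\eta(\zeta)\notin\mathcal B$ for almost every $\zeta$. For almost every instance, $\pi_{T_0+1}$ thus determines the spectrum, and with it $G$.

*Step 4: the learner.* Let $\mathcal Y=\pi_{T_0+1}(\mathcal I)$. Compose a semialgebraic section $\mathcal Y\to\mathcal I$ with $g$ to obtain a map $f$ on $\mathcal Y$. For almost every instance, Step 3 gives $f(\pi)=g$ at its covariance point $\pi$.

Split $\mathcal Y$ into manifolds on which $f$ is analytic. By (F2) and (F3), for almost every instance, $\pi$ lies on a piece of top dimension and outside the closures of the other pieces. So $f$ is Lipschitz on $\mathcal Y$ near $\pi$.

The learner computes the sample covariances $\hat\pi$. It selects, semialgebraically, a point $\tilde\pi\in\mathcal Y$ with $\|\tilde\pi-\hat\pi\|\le\operatorname{dist}(\hat\pi,\mathcal Y)+1/k$, and returns $f(\tilde\pi)$. Then
$$\|\tilde\pi-\pi\|\le2\|\hat\pi-\pi\|+1/k=O_{\mathbb P}(k^{-1/2}),$$
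which gives the stated rate. $\blacksquare$

### F. Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* Assign infinite cost to controllers that do not stabilize the plant. For a stabilizing controller, let $\hat x$ be the Kalman estimate computed from the applied inputs, and write $u+K\hat x=Q(q)e$. The usual completion of squares gives
$$\mathcal J-\mathcal J^*=\big\|(R_u+B^{\mathsf T}PB)^{1/2}\,Q\,\Sigma^{1/2}\big\|_{H_2}^2 .$$
The transfer function from $e$ to $y$ has constant term $I$. Hence the first $2n$ Taylor coefficients of the controller are polynomials in those of $Q$, and they equal $g$ at $Q=0$. A rule with vanishing excess cost at $\mathcal P$ therefore yields a learner that learns $\mathcal P$. Theorem 2.1(i) applies. $\blacksquare$

*Proof of Lemma 3.2.* For almost every $\zeta$, the pair $(F,L)$ is controllable. Then $(\hat x(0),y(1),\dots,y(T))$ has a nonsingular covariance. Given the outputs, the inputs depend on $\hat x(0)$ through the stacked matrices $-KF_c^{\,t}$, $1\le t\le T$, where $F_c=(I-LC)F$.

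This stack has full row rank when $X=0$, $K=[I_m\ 0]$, and $2F$ is the cyclic shift by $m$ places, because $mT\le n$. By (F1), it has full row rank for almost every $\zeta$. The covariance of a demonstration is thus nonsingular for almost every instance.

The map $g$ is analytic and nonconstant, so $\mathrm dg\ne0$ almost everywhere. Let $\mathcal P_k$ lie at distance $k^{-1/2}$ from $\mathcal P$, in a fixed direction along which $\mathrm dg\ne0$. The two controllers differ by order $k^{-1/2}$.

By nonsingularity, the Kullback–Leibler divergence between the laws of one demonstration is $O(1/k)$. For $k$ demonstrations it is therefore at most a constant $c'$. Any test between two such laws errs with probability at least $e^{-c'}/4$ under one of them [14, Thm. 2.2]. Applying this to the test that picks the controller nearer to $\hat g_k$ proves the claim. $\blacksquare$
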